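\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\title{Exactness of Jeulin's transformation\\ of the Brownian excursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\ve}{\varepsilon}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\trho}{\tilde{\rho}}
\newcommand{\tr}{\tilde{r}}
\newcommand{\hr}{\hat{r}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\maketitle

\begin{abstract}
By Jeulin's identity, the local time profile of a normalized Brownian
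excursion, halved and suitably time-changed, is again a normalized
Brownian excursion. Hariya (2016) used this fact to explain a Gaussian
identity of Gorin and Shkolnikov. We ask what happens when Jeulin's
transformation is iterated, and prove that it is exact with respect to
the law of the excursion, hence ergodic and mixing of all orders.
As a consequence, a rescaled uniform Dyck path and its $n$th image under
the zeta map become independent when first the length, and then $n$,
tends to infinity.
\end{abstract}

\section{Introduction}

Let $r=\{r_t\}_{0\le t\le1}$ be a normalized Brownian excursion, $\mu$
its law on $C[0,1]$, and $\{l_x\}_{x\ge0}$ its total local time. Put
\[
 H(x):=\int_0^1\ind_{\{r_t\le x\}}\,dt=\int_0^x l_y\,dy,
 \qquad (Jr)_t:=\frac12\,l_{H^{-1}(t)},
\]
where $H^{-1}(t)=\inf\{x\ge0;\,H(x)\ge t\}$. Jeulin's identity
(\cite[p.\,264]{jeu}, \cite{by}) states that $J$ preserves $\mu$.
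Hariya \cite{har} derived from it the result of Gorin and Shkolnikov
\cite{gs} that
\[
 X(r):=\int_0^1r_t\,dt-\frac12\int_0^\infty(l_x)^2\,dx
\]
has the Gaussian law $N(0,1/12)$. If $\A(r)=\int_0^1r_t\,dt$ denotes the
area, then the substitution $t=H(x)$ made in his proof shows that
\begin{align}\label{cob}
 X=\A-\A\circ J .
\end{align}
Thus $X$ is the area lost in one step of a measure-preserving dynamical
system. Each step discards the order in which the path visits its levels,
and it is natural to ask whether any information survives all the steps.
Our main result is that none does.

\begin{thm}\label{main}
The transformation $J$ of $(C[0,1],\mu)$ is exact: the $\sigma$-field
$\bigcap_{n\ge0}\sigma(J^n)$ is $\mu$-trivial.
\end{thm}

By reverse martingale convergence, an equivalent statement is that
$\nu\circ J^{-n}\to\mu$ in total variation for every probability
$\nu\ll\mu$. Exactness implies ergodicity and mixing of all orders
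\cite{rok}. Together with \eqref{cob} and Birkhoff's theorem, this gives:

\begin{cor}
Under $\mu$, the empirical distribution of $X(J^kr)$, $0\le k<n$,
converges a.s.\ to $N(0,1/12)$. The sum of these variables converges in
law, with no normalization, to the difference of the areas of two
independent normalized Brownian excursions.
\end{cor}

The discrete counterpart of $J$ is the zeta map $\zeta$ of
$q,t$-Catalan combinatorics. Given a Dyck path of length $2N$, list the
starting heights of its up steps. For $j=0,1,\dots$ in turn, scan the
list, writing an up step for each entry $j$ and a down step for each
entry $j-1$. This defines a bijection of Dyck paths
\cite[Theorem~3.15]{hag}. We regard Dyck paths as elements of $C[0,1]$,
dividing time by $2N$ and height by $\sqrt{2N}$.

\begin{cor}\label{zeta}
If $d_N$ is a uniform Dyck path of length $2N$, then for every bounded
continuous function $F$ on $C[0,1]^2$,
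\[
 \lim_{n\to\infty}\lim_{N\to\infty}\ex\left[F(d_N,\zeta^nd_N)\right]
 =\int F\,d(\mu\otimes\mu).
\]
\end{cor}

The Gorin-Shkolnikov identity has been extended by Gaudreau Lamarre and
Shkolnikov \cite{ls}, Clancy \cite{cla} and Tang \cite{tan}, and Jeulin's
identity by Aldous, Miermont and Pitman \cite{amp}. These works concern a
single passage from a path to its local time; to our knowledge, even the
ergodicity of $J$ has not been considered. The nearest analogue of
Theorem~\ref{main} is the exactness of L\'evy's transformation, obtained
in a recent preprint of Ling \cite{lin}. That proof studies the zeros of
the iterates and is unrelated to ours.

We run the dynamics backwards, which amounts to repeatedly sampling an
excursion with prescribed local time. This conditional law was described
by Aldous \cite{ald} and Warren \cite{war}, and its behaviour under
changes of scale underlies the Brownian burglar of Warren and Yor
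\cite{wy}. The laws of the $n$th preimages of two distinct paths are
mutually singular, so two backward chains cannot be made to meet. We
make them approach each other instead. The general plan, to control the
slowly varying part of the discrepancy and let the dynamics smooth the
rest, comes from the ergodic theory of randomly forced partial
differential equations \cite{ks,hm}. Our control consists of slightly
biased exchanges of small upcrossings, which leave the local time
unchanged.

\section{Proof of Theorem~\ref{main}}\label{s2}

This section deduces the theorem from a coupling estimate,
Proposition~\ref{key}, whose proof occupies Section~\ref{s3}.

Let $P(\rho,\cdot)$ be the conditional law of $r$ given $Jr=\rho$. The
kernel $P$ preserves $\mu$ and satisfies $P(f\circ J)=f$. We write
\[
 x_\rho(t):=\frac12\int_0^t\frac{ds}{\rho_s},\qquad
 u_\rho(dt):=\frac{dt}{\rho_t^2}.
\]
For $\mu$-a.e.\ $\rho$, $x_\rho(1)$ is finite and $u_\rho$ has infinite
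mass near both $0$ and $1$. If $Jr=\rho$, then $H^{-1}=x_\rho$, the map
$s\mapsto\theta_s:=H(r_s)$ preserves Lebesgue measure, and the
substitution $x=x_\rho(t)$ turns $4\,dx/l_x$ into $u_\rho(dt)$.

Let $U_1,\dots,U_n$ be independent uniform times. By \cite{ald,war},
conditionally on $l$ and on the heights $r_{U_i}$, the ordered tree
spanned by these times is generated as follows: lineages descend from the
given heights, each pair merges at rate $4/l_x$ at height $x$, and a fair
coin orders the two lineages at each merger. In particular:
\begin{enumerate}[(A)]
\item Given $\rho$ and $(\theta_{U_i})_i$, the law of the relative order
of $U_1,\dots,U_n$ depends only on the signed masses
$\int_{\theta_{U_i}}^{\theta_{U_j}}du_\rho$.
\end{enumerate}

Suppose that $Jr=\rho$ and that $\trho=\rho$ on $[0,\delta]$ for some
$\delta\in(0,1)$. Let $\sigma$ be the increasing homeomorphism of $[0,1]$
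with $\int_\delta^{\sigma(t)}du_{\trho}=\int_\delta^tdu_\rho$; it is the
identity on $[0,\delta]$. Define $\tr=S(r,\trho)$ by
\begin{align}\label{defS}
 \tau(s):=\int_0^s\sigma'(\theta_v)\,dv,\qquad
 \tr_{\tau(s)}:=x_{\trho}(\sigma(\theta_s)).
\end{align}
Note that $\tau(1)=1$. The next lemma is a form of the covariance
property found in \cite{wy}.

\begin{lem}\label{transfer}
For $\rho,\trho$ as above and outside a fixed $\mu$-null set, if $r$ has
law $P(\rho,\cdot)$, then $\tr$ has law $P(\trho,\cdot)$. If $s_0,s_1$
are the first and last visits of $r$ to $x_\rho(\delta)$, then
$\tau(s)=s$ and $\tr_s=r_s$ outside $(s_0,s_1)$, and
$\min_{[s_0,s_1]}\tr\ge\min_{[s_0,s_1]}r$.
\end{lem}

\begin{proof}
Weight the law of $(r,U_1,\dots,U_n)$ by $\prod_i\sigma'(\theta_{U_i})$.
The law of $r$ is unchanged, the $\tau(U_i)$ become independent uniform
times independent of $r$, and the $\sigma(\theta_{U_i})$ become
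independent and uniform. The conditional law in (A) is unaffected, and
$\sigma$ carries $u_\rho$ to $u_{\trho}$. Hence the values of $\tr$ at
$n$ uniform times, listed chronologically, have the same law as under
$P(\trho,\cdot)$. These laws, for all $n$, determine the law of a
continuous process. The other assertions follow from \eqref{defS}.
\end{proof}

We use small constants $0<\beta<\gamma$, to be chosen in
Section~\ref{s3}. For $\ve\in(0,1)$ set
\[
 \eta=\beta^2/100,\qquad\delta=\ve^\beta,\qquad
 \kappa=\ve^{30\gamma},\qquad\ve'=\ve^{1+\beta/2}.
\]
An excursion $\rho$ is \emph{$\ve$-regular} if
\begin{align}\label{reg}
 \sup_{s\ne t}\frac{|\rho_t-\rho_s|}{|t-s|^{1/2-\eta}}\le\ve^{-\eta},
 \qquad
 R(\rho):=\sup_{0<t<1}\frac{(t(1-t))^{1/2+\eta}}{\rho_t}\le\ve^{-\eta}.
\end{align}
Let $q_\ve$ be the indicator of the paths that are not $\ve$-regular.
Under $\mu$, the first condition fails with probability $O(\ve^N)$ for
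every $N$, and the second with probability $O(\ve^\eta)$. For the latter,
recall that each half of the excursion has a bounded density with respect
to a $3$-dimensional Bessel process. That process goes below $z$ after
time $t$ with probability at most $z/\sqrt t$, and we sum over dyadic $t$.

Let $w(x):=(1,1/x,1/x^2)$, with coordinates numbered $0,1,2$. Two
$\ve$-regular paths $\rho,\trho$ are \emph{$\ve$-close} if they agree
outside $(\delta,1-\delta)$ and the quantities
\[
 D(t):=\int_0^t\{w(\trho_s)-w(\rho_s)\}\,ds,\qquad
 T:=\int_0^1\{w(x_{\trho}(t))-w(x_\rho(t))\}\,dt
\]
satisfy
\begin{align}\label{close}
 \|D\|_\infty\le\ve^{1-\gamma},\qquad
 \sup_{|t-s|\le\kappa}|D(t)-D(s)|\le\ve^{1+\gamma},\qquad |T|\le\ve .
\end{align}
Averaging $1/\trho-1/\rho$ over intervals of length $\ve^{1/2}$ and using
\eqref{reg}, we see that $\|\trho-\rho\|_\infty\le\ve^{1/10}$ for such a
pair, when $\gamma$ and $\ve$ are small.

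\begin{prop}\label{key}
The constants $\gamma,\beta$ can be chosen so that the following holds
for all small $\ve$. For every random pair $(\rho,\trho)$ with both
marginals $\mu$, one can construct paths $r^*,\tr$ whose conditional laws
given $(\rho,\trho)$ are $P(\rho,\cdot)$ and $P(\trho,\cdot)$, such that
on the event that $\rho,\trho$ are $\ve$-close,
\[
 \pr(r^*,\tr\text{ are not $\ve'$-close}\mid\rho,\trho)
 \le\ve^{1/10}+3Pq_\ve(\rho)+Pq_\ve(\trho)+\xi ,
\]
where $\xi=\xi(\rho,\trho)\ge0$ and $\ex[\xi]\le\ve^3$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $E$ belong to $\bigcap_n\sigma(J^n)$ and write $\ind_E=f_n\circ J^n$.
Then, $\mu$-a.e., $f_n=P^n\ind_E$ is an indicator and
$f_n=f_{n+1}\circ J$.

\medskip\noindent\emph{Step 1. For each $\delta_0\in(0,1/2)$,}
\begin{align}\label{ends}
 \left\|f_n-\ex[f_n\mid r_t,\ t\notin(\delta_0,1-\delta_0)]
 \right\|_{L^1(\mu)}\to0 .
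\end{align}
Let $B,B'$ be standard $3$-dimensional Brownian bridges that agree
outside $(\delta_0,1-\delta_0)$ and are conditionally independent given
their common part. On this interval they are the same affine function
plus independent bridges $Z,Z'$. Replace $Z^i$ by
$Z^i\cos\alpha+Z'^i\sin\alpha$, with $\alpha$ running from $0$ to
$\pi/2$, successively for $i=1,2,3$. Taking norms gives a family
$(\rho^\lambda)_{0\le\lambda\le1}$ joining $|B|$ to $|B'|$. Each member
has law $\mu$, and the family is a.s.\ Lipschitz in $\lambda$ for the
uniform norm. At each stage the two frozen coordinates form a planar
bridge, which does not vanish on $[\delta_0,1-\delta_0]$. Therefore both
suprema in \eqref{reg} are a.s.\ bounded uniformly in $\lambda$.

Let $\ve^{-2}$ be a power of $2$, and consider the $\ve^{-2}$ pairs of
neighbours $(\rho,\trho)=(\rho^\lambda,\rho^{\lambda+\ve^2})$ with
$\lambda\in\ve^2\mathbb Z$. For these, $D$ and $T$ are $O(\ve^2)$, so
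a.s.\ they are all $\ve$-close once $\ve$ is small. Put $\ve_0=\ve$ and
$\ve_{n+1}=\ve_n'$. Iterating Proposition~\ref{key}, we couple two
$P$-chains started from $\rho$ and $\trho$. Given an $\ve$-close initial
pair, the probability that for some $n$ the $n$th pair is not
$\ve_n$-close is at most
\begin{align}\label{fail}
 \sum_{n\ge0}\left\{\ve_n^{1/10}+3P^{n+1}q_{\ve_n}(\rho)
 +P^{n+1}q_{\ve_n}(\trho)\right\}+\bar\xi,
 \qquad\ex[\bar\xi]\le2\ve^3.
\end{align}

We claim that the maximum of \eqref{fail} over all pairs of neighbours
tends to $0$ in probability as $\ve\to0$. Any contribution of mean
$O(\ve^3)$ may be summed over the pairs and ignored. This disposes of
$\bar\xi$, of failures of the first condition in \eqref{reg}, and of
failures of the second with $n\ge n_0$, where
$\eta(1+\beta/2)^{n_0}\ge3$.

For the remaining terms, fix $n<n_0$. Given the family, run a $P$-chain
$(Y_k)$ from $\rho^0$, and for dyadic $\lambda$ put
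$Y_0^\lambda=\rho^\lambda$ and
$Y_{k+1}^\lambda=S(Y_{k+1},Y_k^\lambda)$. By Lemma~\ref{transfer} and
induction, all the $Y_k^\lambda$ agree with $Y_k$ on a common
neighbourhood of $0$, each $(Y^\lambda_k)_k$ is a $P$-chain, and
$R^*:=\sup_\lambda R(Y_{n+1}^\lambda)$ is finite. Hence
\[
 \sup_\lambda P^{n+1}\ind_{\{R>\ve_n^{-\eta}\}}(\rho^\lambda)
 \le\pr(R^*>\ve_n^{-\eta}\mid B,B')\to0,
\]
which proves the claim.

Call a pair of neighbours good if it is $\ve$-close and \eqref{fail} is
at most $1/2$. For a good pair and a Lipschitz function
$g:C[0,1]\to[0,1]$, the coupling gives
$\limsup_n|P^ng(\rho)-P^ng(\trho)|\le1/2$. Moreover
$\|P^ng-f_n\|_{L^1}\le\|g-\ind_E\|_{L^1}$, which can be made arbitrarily
small. Thus, for fixed $\ve$,
\[
 \pr\left((\rho,\trho)\text{ is good},\ f_n(\rho)\ne f_n(\trho)\right)
 \to0\qquad(n\to\infty).
\]
Summing over the pairs and then letting $\ve\to0$, we get
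$\pr(f_n(|B|)\ne f_n(|B'|))\to0$.

By the skew-product decomposition, the directions of $B_{\delta_0}$ and
$B_{1-\delta_0}$ have a strictly positive joint density given $|B|$.
So the law of $(|B|,|B'|)$ is equivalent to that of two excursions that
agree outside $(\delta_0,1-\delta_0)$ and are conditionally independent
given their common part. For the latter pair, the probability that the
values of $f_n$ differ is the norm in \eqref{ends}. This proves Step~1.

\medskip\noindent\emph{Step 2. One end suffices.}
Let $\rho,\trho$ be excursions that agree on $[0,1/3]$ and are
conditionally independent given that part. Sample $r$ from
$P(\rho,\cdot)$ and put $\tr=S(r,\trho)$. Both have law $\mu$, and they
agree outside $(\delta_0,1-\delta_0)$ with probability tending to $1$ as
$\delta_0\to0$. By \eqref{ends},
\[
 \pr(f_{n+1}(\rho)\ne f_{n+1}(\trho))=\pr(f_n(r)\ne f_n(\tr))\to0 .
\]
Equivalently, $\|f_n-g_n\|_{L^1}\to0$, where
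$g_n=\ex[f_n\mid r_t,\ t\le1/3]$.

\medskip\noindent\emph{Step 3. Time reversal.}
Let $\check r_t=r_{1-t}$. Since $J\check r=Jr$, we have
$f_n(\check r)=f_n(r)$ a.s., so $g_n(r)-g_n(\check r)\to0$ in
probability. By the Markov property, the joint law of the restrictions of
$r$ and $\check r$ to $[0,1/3]$ is equivalent to the product of its
marginals. Hence $g_n(r)-g_n(r')\to0$ in probability for an independent
copy $r'$ of $r$. It follows that
$2\mu(E)(1-\mu(E))=\pr(f_n(r)\ne f_n(r'))\to0$.
\end{proof}

The next argument is a version of the known explanation of Jeulin's
identity by two explorations of one tree; compare \cite{amp}.

\begin{proof}[Proof of Corollary~\ref{zeta}]
Both $d_N$ and $\zeta d_N$ are uniform, so each converges in law to
$\mu$. Along a subsequence, we may assume that the pair converges a.s.\
to some $(r,z)$. Let $n_j$ count the up steps of $d_N$ from height $j$.
Then $H_N(x):=N^{-1}\sum_{j\le x\sqrt{2N}}n_j$ converges uniformly to
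$H(x)$. After scan $j$, the unscaled path $\zeta d_N$ has made
$2(n_0+\dots+n_j)-n_j$ steps and is at height $n_j$. Hence, uniformly in
$j$,
\[
 n_j/\sqrt{2N}=z_{H(j/\sqrt{2N})}+o(1).
\]
Summing over $j$ gives $H(x)=2\int_0^xz_{H(y)}\,dy$, that is, $z=Jr$.
Applying this to each consecutive pair, we find that
$(d_N,\zeta d_N,\dots,\zeta^nd_N)$ converges in law to
$(r,Jr,\dots,J^nr)$. The mixing of $J$ finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{key}}\label{s3}

We first couple by means of $S$ and split the resulting discrepancy into
a Lipschitz part and a small remainder. The Lipschitz part is then
cancelled by rearranging one of the paths. No rearrangement can change
the terminal value $T$ of the discrepancy. We push that value into a
short final time interval, where it has little effect on the next step.

Below, $C$ denotes absolute constants, independent of $\beta$ and
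$\gamma$. We take $\gamma$ small in terms of these constants, then
$\beta/\gamma$ small, and finally $\ve$ small. We write $a\lesssim b$ or
$a=\tO(b)$ for $|a|\le\delta^{-C}b$; all such factors $\delta^{-C}$ are
at most $\ve^{-\gamma/2}$. \emph{With overwhelming probability} (w.o.p.)
means outside an event of probability $O(\ve^N)$ for every $N$, uniformly
in the law of $(\rho,\trho)$. Regular means $\ve$-regular.

If $z$ is regular, then $z$ and $x_z$ have $1/3$-H\"older norms
$\lesssim1$, and for $\ve\le t\le1/2$,
\begin{align}\label{size}
 \max_{[0,t]\cup[1-t,1]}z\le\ve^{-2\eta}\sqrt t,\qquad
 \min_{[t,1-t]}z\ge\ve^{3\eta}\sqrt t,\qquad
 x_z(t)\ge\ve^{3\eta}\sqrt t .
\end{align}
We put $\delta_1=\ve^{12\eta}\delta$ and
$\delta'=(\ve')^\beta=\ve^{50\eta}\delta$.

\subsection{Upcrossings and local times}

For $h>0$, the \emph{layers} are the intervals $[jh,(j+1)h)$ with $j$ an
integer and $jh\ge\delta$. An \emph{upcrossing} of a layer is a piece of
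path that goes from its bottom to its top and stays in its interior in
between. Permuting the upcrossings of a layer does not change the
occupation measure.

Under It\^o's measure, decompose the path at its successive visits to
distinct points of $h\mathbb Z$ and at the last exits preceding them.
The upcrossings of a layer are then i.i.d.\ given the rest of the
decomposition. Permutations preserve the duration, so by disintegration
and scaling, $\mu$ is invariant under independent uniform permutations
within the layers, for a.e.\ $h$. Fix such an
$h\in[\ve^{3/4},2\ve^{3/4}]$. Then $P(\rho,\cdot)$ has the same
invariance for $\mu$-a.e.\ $\rho$.

Let $L_I^x$ denote the local time at $x$ accumulated during a time
interval $I$.

\begin{lem}\label{brown}
A path $e$ of law $\mu$ has w.o.p.\ the following properties, in which
$I$ is any subinterval of $[\ve,1-\ve]$.
\begin{enumerate}[\rm(i)]
\item $|L_I^x-L_I^y|\le\delta^{-1}|x-y|^{1/3}$ for all $x,y$.
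\item If $b\in[\ve,1]$ is a power of $2$, $m\in\mathbb Z$ and
$L_I^{mb}\ge b/\delta$, then $I$ contains an interval $I'$ on which
$|e-mb|\le2b$ and such that $L_{I'}^x\ge\delta b$ for $|x-mb|\le b$.
\item Layer $j$ has $N_j\le1/(\delta h)$ upcrossings. Their ends cut
$[0,1]$ into $N_j+1$ intervals, in each of which $e$ spends time at most
$h^2/\delta$ in the layer. If $N_j\ge\ve^{-1/2}$, the mean absolute
difference $g_j$ between the durations of two distinct upcrossings of the
layer is at least $\delta h^2$.
\end{enumerate}
\end{lem}

\begin{proof}
W.o.p., $e\le1/\delta$ everywhere and $e<\delta$ outside $[\ve,1-\ve]$.
On $[\ve,1-\ve]$ the law of $e$ has a density at most $C|e_\ve|/\ve^2$
with respect to Wiener measure. By the Cauchy--Schwarz inequality, it
suffices to treat Brownian motion on this interval. We may take union
bounds over the polynomially many relevant $b,m,j$.

For (i), the spatial $1/3$-H\"older constant of Brownian local time,
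maximized over times in $[0,1]$, has moments of all orders; see
\cite[Chapter~VI]{ry}.

For (ii), consider successive trials, each starting at a visit to $mb$
and ending when the distance from $mb$ reaches $2b$. They are i.i.d., and
w.o.p.\ at most $\ve^{-3}$ of them begin before time $1$. Each gains an
exponential local time of mean $2b$ at $mb$, and has the property
required of $I'$ with probability bounded below. So w.o.p.\ no trial
gains more than $b\log^2\ve$, and no $\lceil\log^2\ve\rceil$ consecutive
trials all fail. This gives (ii).

In (iii), $hN_j$ and the occupation times divided by $h^2$ have uniformly
exponential tails, by the strong Markov property. The durations divided
by $h^2$ are i.i.d.\ with a fixed nondegenerate law, so the bound on
$g_j$ follows from a binomial tail estimate.
\end{proof}

The next lemma is deterministic. Think of $a$ as an infinitesimal change
of speed along $e$. It preserves the occupation measure, yet moves the
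three clocks $\int w(e_s)\,ds$ in almost any prescribed way.

\begin{lem}\label{control}
Let $e$ and $Je$ be regular, and let $e$ satisfy {\rm(i)} and {\rm(ii)}.
Put $k=\ve^{-31\gamma}$. If $\Phi:[0,1]\to\mathbb R^3$ is $k$-Lipschitz
and vanishes outside $(\delta_1,1-\delta_1)$, there is a function $a$
with $|a|\le k^C$ such that the image of $a_s\,ds$ under $e$ is zero and
\[
 \sup_t\left|\int_0^ta_sw(e_s)\,ds-\Phi(t)\right|\le\frac1k .
\]
Moreover, $a_s=0$ unless $e_s\ge\ve^{9\eta}\sqrt\delta$ and
$l_{e_s}\ge k^{-C}$.
\end{lem}

\begin{proof}
Let $\cD\psi=(x^2\psi)'$. For $\psi$ smooth and compactly supported in
$(0,\infty)$, we have $\int(\cD^n\psi)w\,dx=\int\psi w_n\,dx$, where
\[
 w_0=w,\qquad w_1=(0,1,2/x),\qquad w_2=(0,0,2),\qquad w_3=0 .
\]
We first prove the following for $n=0,1,2,3$, with absolute constants
$C_n$.

\smallskip\noindent\emph{Claim.} Let $\delta^{-1}\le K\le\ve^{-1/C_n}$
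and let $I\subset[\ve,1-\ve]$ be an interval. Let $\psi$ be smooth, with
$\|\psi\|_{C^n}\le K$ and support in $\{x\in[1/K,K];\,L_I^x\ge1/K\}$.
Then there is $a$ with $|a|\le K^{C_n}$, vanishing unless $s\in I$ and
$e_s\in\operatorname{supp}\psi$, such that the image of $a_s\,ds$ under
$e$ is $\cD^n\psi\,dx$ and
\begin{align}\label{claim}
 \sup_t\left|\int_0^ta_sw(e_s)\,ds\right|
 \le\int|\psi||w_n|\,dx+\frac1K .
\end{align}

For $n=0$, take $a_s=\ind_I(s)\psi(e_s)/L_I^{e_s}$. For $n\ge1$, let
$b\in[K^{-20},2K^{-20})$ be a power of $2$. Take a smooth partition of
unity $\chi_m\ge0$, supported in $[(m-1)b,(m+1)b]$, with $i$th
derivatives $O(b^{-i})$. If $\psi\chi_m\ne0$, then $L_I^{mb}\ge1/(2K)$ by
(i). Cut $I$ into $N=\lfloor1/(2K^2b)\rfloor$ parts with equal local time
at $mb$. By (ii) we obtain disjoint intervals $I_{m,1},\dots,I_{m,N}$.
Put $\psi_m=\psi\chi_m/N$, apply the case $n-1$ to each
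$(I_{m,i},\cD\psi_m)$ with $K^{100}$ in place of $K$, and let $a$ be the
sum of the resulting functions. Its image is
$\sum_mN\cD^n\psi_m=\cD^n\psi$.

An interval $I_{m,i}$ completed by time $t$ contributes
$\int\psi_mw_n\,dx$ to the integral in \eqref{claim}. The norms of these
contributions add up to at most $\int|\psi||w_n|\,dx$. At most five
intervals are in progress at time $t$, since this requires
$|e_t-mb|\le2b$, and each contributes at most
\[
 \int|\cD\psi_m||w_{n-1}|\,dx+K^{-100}\le CK^5/N+K^{-100}\le K^{-2}.
\]
The same bound on the overlap gives $|a|\le5K^{100C_{n-1}}$. The claim
follows.

\smallskip
Now cut $[\delta_1,1-\delta_1]$ into intervals $I_j$ with lengths in
$[k^{-20},2k^{-20}]$. On them,
$1/k\le\ve^{9\eta}\sqrt\delta\le e\le k$ by \eqref{size}. Thus
$\max_xL_{I_j}^x\ge k^{-21}$, and by (i), $L_{I_j}^x\ge k^{-22}$ on an
interval of length $k^{-70}$. Let $\varphi_j$ be a smooth probability
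density supported there, with $\|\varphi_j\|_{C^2}\le Ck^{210}$. The
vectors $\int\varphi_jw_n\,dx$, $n=0,1,2$, form a triangular basis, in
which the increment of $\Phi$ over $I_j$ has coordinates
$c_{j,n}=O(k^{-17})$. Apply case $n$ of the claim to
$(I_j,c_{j,n}\varphi_j)$ with $K=k^{300}$, and let $a^1$ be the sum over
$j$ and $n$. Then $\int_0^ta^1_sw(e_s)\,ds$ equals $\Phi(t)$ at the
endpoints of the $I_j$, and is within $k^{-2}$ of it everywhere.

The image of $a^1_s\,ds$ has the smooth density
$\varphi=\sum c_{j,n}\cD^n\varphi_j$, and $\int\varphi w\,dx=\Phi(1)=0$.
Three integrations therefore give $\varphi=\cD^3\psi$, where
$\|\psi\|_{C^3}\le k^C$ and $\psi$ is supported in the convex hull $V$ of
the supports of the $\varphi_j$. At both ends of $V$ we have
$2(Je)_{H(x)}=l_x\ge k^{-22}$. The regularity of $Je$ then yields first
$H(V)\subset[k^{-C},1-k^{-C}]$, and next $l\ge k^{-C}$ on $V$. By
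\eqref{size}, $V$ is visited only during $[\ve,1-\ve]$. Apply case $3$ of
the claim to $([\ve,1-\ve],\psi)$, with $K$ a large fixed power of $k$,
to obtain $a^2$. Since $w_3=0$, the function $a=a^1-a^2$ has all the
required properties.
\end{proof}

\subsection{The discrepancy produced by $S$}

Assume that $\rho,\trho$ are $\ve$-close, and write $x=x_\rho$,
$\tx=x_{\trho}$. With $\sigma$ as in \eqref{defS}, let
\[
 \Delta(t):=\int_0^t\{w(\tx(\sigma(v)))\sigma'(v)-w(x(v))\}\,dv .
\]
This function vanishes on $[0,\delta]$, and $\Delta(1)=T$. We have
$\tx-x=D_1/2$ and $\int_t^{\sigma(t)}du_{\trho}=-D_2(t)$. The mean value
theorem gives $|\sigma(t)-t|\lesssim\ve^{1-\gamma}$ and then
\begin{align}\label{sigma}
 \sigma(t)-t=-\trho_t^{\,2}D_2(t)+\tO(\ve^{5/4}).
\end{align}
Consequently, for $t\ge\delta$,
\[
 \Delta(t)=\int_0^t\{w(\tx(v))-w(x(v))\}\,dv
 -\trho_t^{\,2}D_2(t)\,w(\tx(t))+\tO(\ve^{5/4}).
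\]
The integrand is $\tO(\ve^{1-\gamma})$. By \eqref{close} and the H\"older
bounds, $\Delta$ oscillates by $\tO(\ve^{1+\gamma})$ on intervals of
length $\kappa$. Also $\Delta(t)=T+\tO(\ve^{1+3\gamma})$ for
$t\ge1-2\ve^{6\gamma}$, since $\trho_t^{\,2}\lesssim\ve^{4\gamma}$ there.

Let $\bar\Delta$ vanish on $[0,\delta]$ and interpolate $\Delta$ linearly
on a partition of $[\delta,1]$ with steps in $[\kappa/2,\kappa]$. Put
$f=\Delta-\bar\Delta$. Then
\begin{align}\label{split}
 |\bar\Delta'|\le\ve/\kappa,\qquad|f|\lesssim\ve^{1+\gamma},\qquad
 |f|\lesssim\ve^{1+3\gamma}\ \text{ on }[1-\ve^{6\gamma},1].
\end{align}
For a path $z$ with $Jz=\rho$ and an absolutely continuous $g$, we write
\[
 G_z[g](s):=\int_0^sg'(H(z_v))\,dv .
\]

\begin{lem}\label{rough}
Let $r$ have conditional law $P(\rho,\cdot)$ given $(\rho,\trho)$. On the
event that $\rho,\trho$ are $\ve$-close, w.o.p.,
\[
 \|G_r[f]\|_\infty\lesssim\ve^{1+\gamma},\qquad
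 \sup_{|s-s'|\le\kappa}|G_r[f](s)-G_r[f](s')|\lesssim\ve^{1+3\gamma}.
\]
\end{lem}

\begin{proof}
Put $F_s(t)=L_{[0,s]}^{x(t)}/l_{x(t)}$, the local times being those of
$r$, and let $U$ be an independent uniform time. We first show that,
given $(\rho,\theta_U)$, the process $F=F_U$ is a continuous
semimartingale on $(0,1)$ with
\begin{align}\label{jacobi}
 dF=dM+\ind_{\{t<\theta_U\}}\left(\tfrac12-F\right)du_\rho,\qquad
 d\langle M\rangle=F(1-F)\,du_\rho ,
\end{align}
where $M$ is a local martingale. This is the Jacobi decomposition of
\cite{wy}. Under It\^o's measure with a time marked according to Lebesgue
measure, condition on the height $y$ of the mark. By Bismut's
decomposition and the Ray--Knight theorems
\cite[Chapters~XI and~XII]{ry}, the local times $\ell^1,\ell^2$
accumulated before and after the mark solve
\[
 d\ell^i_x=2\,\ind_{\{x<y\}}\,dx+2\sqrt{\ell^i_x}\,dW^i_x,\qquad
 \ell^i_0=0,
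\]
with independent Brownian motions $W^1,W^2$. Put $l=\ell^1+\ell^2$ and
$F=\ell^1/l$, and rotate the noise:
$dW=\sqrt F\,dW^1+\sqrt{1-F}\,dW^2$ and
$dW^\perp=\sqrt{1-F}\,dW^1-\sqrt F\,dW^2$. By pathwise uniqueness, $l$ is
a function of $W$. It\^o's formula gives
\[
 dF=2(1-2F)\ind_{\{x<y\}}\frac{dx}{l}+2\sqrt{F(1-F)/l}\;dW^\perp .
\]
The process $W^\perp$ remains a Brownian motion when the filtration is
enlarged by the whole of $W$, so this decomposition holds conditionally
on $l$. The duration is a function of $l$, and $F$ and $4\,dx/l$ are
scale invariant. This proves \eqref{jacobi}. Conditioning further on
$\trho$ changes nothing and makes $f$ deterministic.

Let $t_*=1-\ve^2$. By \eqref{sigma},
$\int_{t_*}^1|f'|\lesssim\ve^2+1-\sigma(t_*)\lesssim\ve^{5/4}$. Since
$\theta$ preserves Lebesgue measure, we may replace $G_r[f]$ by
$G:=G_r[f(\cdot\wedge t_*)]$. Regularity shows that $G$ has Lipschitz
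constant $\lesssim\ve^{-2}$ and that $u_\rho([\delta,t_*])\lesssim1$.
The occupation formula and integration by parts give
\[
 G(s)=\int_\delta^{t_*}F_s\,df
 =F_s(t_*)f(t_*)-\int_\delta^{t_*}f\,dF_s ,
\]
and the boundary term is $\tO(\ve^{1+3\gamma})$. In \eqref{jacobi}, treat
the drift by the Cauchy--Schwarz inequality, and $\int f\,dM$ by the
Dambis--Dubins--Schwarz theorem and the Brownian modulus of continuity.
We find that w.o.p., for all $\delta\le t_1<t_2\le t_*$,
\begin{align}\label{mart}
 \left|\int_{t_1}^{t_2}f\,dF_U\right|\lesssim
 \left(\int_{t_1}^{t_2}|f|^2\,du_\rho\right)^{1/2}+\ve^2 .
\end{align}
W.o.p.\ this holds for each of $\lceil\ve^{-5}\rceil$ independent uniform
times, and these times are $\ve^{-4}$-dense. By the Lipschitz bound, it
suffices to estimate $G$ at them.

The first assertion now follows from \eqref{split}. For the second, let
$s<s'\le s+2\kappa$. Outside $\theta([s,s'])$ we have $F_s=F_{s'}$, and
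w.o.p.\ all such intervals have length $\lesssim\kappa^{1/3}$, because
$H'=l\lesssim1$. As $\rho^{-2}\lesssim\ve^{-6\gamma}$ on
$[\delta,1-\ve^{6\gamma}]$, \eqref{split} gives
\[
 \int_{\theta([s,s'])\cap[\delta,t_*]}|f|^2\,du_\rho
 \lesssim\ve^{2+2\gamma}\kappa^{1/3}\ve^{-6\gamma}+\ve^{2+6\gamma}
 =2\ve^{2+6\gamma}.
\]
Apply \eqref{mart} on this interval to both $s$ and $s'$.
\end{proof}

\subsection{The coupling}

\begin{proof}[Proof of Proposition~\ref{key}]
If $\rho,\trho$ are not $\ve$-close, sample $r^*$ and $\tr$ conditionally
independently. Otherwise sample $e$ from $P(\rho,\cdot)$, obtain $r$ from
$e$ by independent uniform permutations of the upcrossings in each layer,
and set $\tr=S(r,\trho)$. The conditional laws of $r$ and $\tr$ are
$P(\rho,\cdot)$ and $P(\trho,\cdot)$. We call the position of the $i$th
upcrossing of layer $j$ the \emph{slot} $(j,i)$.

\medskip\noindent\emph{Step 1. A biased rearrangement $\hr$ of $r$.}
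If $e$ is not regular or fails a property in Lemma~\ref{brown}, put
$\hr=r$. Otherwise let $\Lambda$ be $0$ before time $1-2\delta_1$, $1$
after time $1-\delta_1$, and linear in between. By \eqref{size},
$e<x(\delta)$ outside $(\delta_1,1-\delta_1)$, so $G_e[\bar\Delta]$
equals $0$ before that interval and $T$ after it. By \eqref{split},
Lemma~\ref{control} applies to $\Phi=(G_e[\bar\Delta]-T\Lambda)/\ve$. Let
$a$ be $\ve$ times the function it provides; the construction is
measurable in the data. Then $|a|\le\ve k^C$ and
\begin{align}\label{target}
 \sup_t\left|\int_0^ta_sw(e_s)\,ds-G_e[\bar\Delta](t)+T\Lambda(t)\right|
 \le\ve^{1+31\gamma}.
\end{align}

For each layer $j$, cut $[0,1]$ at the ends of the first $N_j-1$
upcrossings of $e$. Let $m_{j,i}$ be the integral of $a$ over those times
of the $i$th part at which $e$ is in layer $j$. Then
\[
 \sum_im_{j,i}=0,\qquad|m_{j,i}|\lesssim\ve k^Ch^2 .
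\]
Call a layer active if it contains some $e_s$ with $a_s\ne0$. An active
layer lies above $\ve^{10\eta}\sqrt\delta$, and by (i), $l\ge k^{-C}$
throughout it. By (iii), it has $N_j\ge\ve^{-1/2}$ and
$g_j\ge\delta h^2$.

In each active layer, choose an independent uniform residue $c_j$ modulo
$N_j$ and pair slot $i$ with slot $i'\equiv c_j-i$. If
$m_{j,i}>m_{j,i'}$ and slot $i$ holds the shorter of the two pieces in
$r$, exchange them with probability
\[
 2(m_{j,i}-m_{j,i'})/g_j ,
\]
independently over pairs. Let $\hr$ be the resulting path. As $\gamma$ is
small, these probabilities and $|a|$ are at most $p:=\ve^{9/10}$.

For the rest of this step, condition on $(\rho,\trho,e)$. Given the
pairing, the duration of slot $(j,i)$ increases from $r$ to $\hr$ by
$m_{j,i}-m_{j,i'}$ on average. Since $i'$ is uniform and
$\sum_{i'}m_{j,i'}=0$,
\begin{align}\label{mean}
 \text{the mean increase in the duration of slot $(j,i)$ is }m_{j,i}.
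\end{align}
Given the pairings and the unordered contents of the pairs, the orders
within pairs are independent. They are fair in $r$ and have bias at most
$p$ in $\hr$. There are $n\lesssim h^{-2}$ pairs, so the $\chi^2$ bound
shows that the laws of $r$ and $\hr$ differ in total variation by at most
$\{(1+p^2)^n-1\}^{1/2}\lesssim p/h$, hence by at most $\ve^{1/10}$.
Averaging over $e$ and using a maximal coupling, we obtain $r^*$ with
conditional law $P(\rho,\cdot)$ and
$\pr(r^*\ne\hr\mid\rho,\trho)\le\ve^{1/10}$.

It remains to show that w.o.p., if $e,r,\hr,\tr$ are regular, then $\hr$
and $\tr$ are $\ve'$-close. Indeed, the regularity of $e,r,r^*$ and $\tr$
accounts for the terms $3Pq_\ve(\rho)+Pq_\ve(\trho)$, and we take $\xi$
to be the conditional probability of the exceptional event.

\medskip\noindent\emph{Step 2. The effect of the rearrangement.}
The paths $e,r,\hr$ differ only in the contents of their slots. For a
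time $s$ of $r$, let $s^\circ$ and $\hat s$ be the corresponding times of
$e$ and $\hr$, matched affinely within slots.

Given $(\rho,\trho)$ and the path up to permutations within layers, each
of $e$ and $r$ is uniformly arranged. There are $\lesssim1/h$ nonempty
layers, each with $\lesssim1/h$ pieces of duration $\lesssim h^2$.
By Hoeffding's inequality for sampling without replacement, w.o.p.\ all
partial sums of durations in a layer are within $\tO(h^{3/2})$ of their
means, for both paths. The same applies to the integrals of
$\bar\Delta'\circ H$ over the pieces, with an extra factor $\ve/\kappa$.
Summing over layers gives, uniformly in $s$,
\begin{align}\label{er}
 |s^\circ-s|\lesssim h^{1/2},\qquad
 |G_r[\bar\Delta](s)-G_e[\bar\Delta](s^\circ)|
 \lesssim h^{1/2}\ve/\kappa\le\ve^{6/5}.
\end{align}

Write $\Gamma_z(s)=\int_\ve^sw(z_v)\,dv$. We claim that w.o.p., uniformly
in $s\in(0,1)$,
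\begin{align}\label{effect}
 \Gamma_{\hr}(\hat s)-\Gamma_r(s)
 =\int_0^{s^\circ}a_vw(e_v)\,dv+\tO(\ve^{6/5}).
\end{align}
Up to $\tO(h^2)$, the left side is the sum, over completed slots, of the
changes in the integral of $w$. There are $\lesssim h^{-2}$ such sums.
Condition on $(\rho,\trho,e)$. By \eqref{mean}, the change in slot
$(j,i)$ has mean $m_{j,i}w(jh)+\tO(ph^3)$. So the mean of the sum is the
integral in \eqref{effect} up to $\tO(ph)$; here we use (iii) for the one
unfinished part in each layer.

Given also the permutations and pairings, the pairs contribute
independent terms of size $\tO(h^2)$, each nonzero with probability at
most $p$. By Bernstein's inequality, the sum is w.o.p.\ within
$\tO(p^{1/2}h+h^2)$ of its conditional mean. That conditional mean is a
sum over layers of independent terms of size $\tO(ph)$. By Hoeffding's
inequality, it is w.o.p.\ within $\tO(ph^{1/2})$ of its own mean. All
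these errors are $\tO(\ve^{6/5})$, which proves \eqref{effect}.
Coordinate $0$ of \eqref{effect} gives $|\hat s-s|\le2p$.

\medskip\noindent\emph{Step 3. The new pair is $\ve'$-close.}
Outside $(\delta',1-\delta')$, \eqref{size} shows that $r$ stays below
$x(\delta)$ and below all active layers. Hence $\tr=r=\hr$ and
$\tau(s)=s=\hat s$ there. By \eqref{defS},
\[
 \Gamma_{\tr}(\tau(s))-\Gamma_r(s)=G_r[\Delta](s)
 =G_r[\bar\Delta](s)+G_r[f](s).
\]
Subtract \eqref{effect}, and use \eqref{target}, \eqref{er} and
Lemma~\ref{rough}. With $t=\hat s$, we obtain
\begin{align}\label{final}
 \Gamma_{\tr}(\tau(s))-\Gamma_{\hr}(t)=T\Lambda(t)+Q(t),
\end{align}
where $|Q|\lesssim\ve^{1+\gamma}$ and $Q$ oscillates by
$\tO(\ve^{1+3\gamma})$ on intervals of length $\kappa$. Since $T_0=0$,
coordinate $0$ of \eqref{final} reads $\tau(s)-t=Q_0(t)$.

Let $D^+$ and $T^+$ be the quantities in \eqref{close} for the pair
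$(\hr,\tr)$. Then $D^+$ vanishes before time $\delta'$ and is constant
after time $1-\delta'$. In between, $w(\tr)$ has $1/3$-H\"older norm
$\lesssim1$, and so
\[
 D^+(t)=T\Lambda(t)+Q(t)-Q_0(t)w(\tr_t)+\tO(\ve^{4/3}).
\]
It follows that
\[
 |D^+|\le\ve\Lambda+\tO(\ve^{1+\gamma})\le(\ve')^{1-\gamma}.
\]
The oscillation of $D^+$ on intervals of length $\kappa$, and a fortiori
of length $(\ve')^{30\gamma}$, is $\tO(\ve^{1+3\gamma})$, hence at most
$(\ve')^{1+\gamma}$.

Finally, $x_{\tr}-x_{\hr}=D^+_1/2$. By \eqref{size}, between
$x_{\hr}(t)$ and $x_{\tr}(t)$ we have $|w'|\lesssim1$ if $t\ge\delta'$,
and $|w'|\le3\ve^{-12\eta}$ if $t\ge1/2$. As $\Lambda$ is supported in
$[1-2\delta_1,1]$,
\[
 |T^+|\le6\delta_1\ve^{1-12\eta}+\tO(\ve^{1+\gamma})
 =6\ve^{1+\beta}+\tO(\ve^{1+\gamma})\le\ve'.
\]
An $\ve$-regular path is $\ve'$-regular, so $\hr$ and $\tr$ are
$\ve'$-close.
\end{proof}

\begin{rem}
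(1) By ergodicity, the area is, up to an additive constant and null sets,
the only measurable solution $g$ of $X=g-g\circ J$. Also, $\mu$ is the
only law absolutely continuous with respect to $\mu$ for which Jeulin's
identity holds.

(2) Although the coupled chains approach each other doubly exponentially
fast when the coupling succeeds, the passage to Theorem~\ref{main} is
qualitative. It gives no rate of mixing, and does not decide whether $J$
is isomorphic to a Bernoulli shift.
\end{rem}

\end{document}
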